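# A Sharp Uniform Entropy Test for Exchangeably Weighted Bootstraps of Martingale Difference Arrays Indexed by Bounded Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the conditionally centred empirical process of an adapted triangular array whose conditional covariances have a nonrandom limit. The index class is uniformly bounded and has uniform $L_2$ covering numbers $O(\phi(\epsilon))$. Under a regularity condition on $\phi$, we prove that the uniform central limit theorem and the consistency in probability of the exchangeable bootstrap hold for all such classes and arrays if and only if
$$\sum_{r\ge0}\Big(\int_{1/t_{r+1}}^{1/t_r}\epsilon\,\phi(\epsilon)\,d\epsilon\Big)^{1/2}<\infty,\qquad t_0=1,\quad t_{r+1}=2^{t_r}.$$
When the series diverges, its truncation at $\epsilon=2^{-n}$ is the exact worst-case order of the supremum of the process. In particular, the bound $\epsilon^{-2}\log^{-a}(1/\epsilon)$ guarantees consistency exactly when $a>1$, and $\int_0^1\epsilon\phi(\epsilon)\,d\epsilon<\infty$ does not guarantee it.

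*2020 Mathematics Subject Classification.* Primary 60F17; Secondary 60G42, 62G09.

*Key words and phrases.* Uniform CLT, martingale difference array, uniform entropy, exchangeable bootstrap, integral test.

## 1. Introduction and Motivation

Our purpose is to find which bounds on the uniform covering numbers $N(\epsilon)$ of a bounded class $\mathcal F$ allow the law of a martingale $\sum_{j\le n}V_{nj}(f)$, $f\in\mathcal F$, to be estimated by the weighted bootstrap. For i.i.d. observations, the bootstrap is valid for Donsker classes, by Giné and Zinn [7] and Præstgaard and Wellner [14]. Up to measurability, the condition $\int_0^1\sqrt{\log N(\epsilon)}\,d\epsilon<\infty$ is therefore enough. Pauly [13] treated martingale difference arrays in finite dimension. Bouzebda and Limnios [5], building on Bae, Jun, and Levental [1], state that the exchangeable bootstrap is consistent for function-indexed arrays under the same entropy integral.

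Other uniform results for martingales use more information than $N(\epsilon)$. Levental [11] and Nishiyama [12] impose further conditions on the array through nets or partitions of the index set. Rakhlin, Sridharan, and Tewari [15] use sequential covering numbers. Block, Dagan, and Rakhlin [4] obtain an entropy integral for the sequential fat-shattering dimension, and Shao and Tao [16] give sharp covering bounds in terms of that dimension. It is known from this literature that some restriction is unavoidable: half-lines have $N(\epsilon)\asymp\epsilon^{-2}$, yet fail the uniform martingale law of large numbers (see [2, 15]). To our knowledge, the boundary in terms of $N(\epsilon)$ has not been identified.

We locate it, for bounded classes, arrays with convergent conditional covariances, and regular majorants of $N$. It lies near $N(\epsilon)=\epsilon^{-2}/\log(1/\epsilon)$, and is given by the series in the abstract. Whenever the series diverges, we construct an array that satisfies the hypotheses of [5] and whose bootstrap converges to the expected Gaussian process, although the supremum of the original process tends to infinity. A maximal inequality shows that the rate of divergence in these examples is the largest possible. It also proves consistency in probability whenever the series converges, including for some classes whose sequential fat-shattering integral is infinite.

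Section 2 fixes the notation. Section 3 contains the results, with examples and comments. Section 4 discusses their scope, and all proofs are collected in Section 5.

## 2. Some Preliminaries and Notation

Throughout, $\mathcal F$ is a class of measurable functions from a measurable space $\mathbb X$ to $[-1,1]$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb X$, and $B(\mathcal F)$ for the space of bounded functions on $\mathcal F$, with supremum norm $\|\cdot\|_{\mathcal F}$. For a probability measure $Q$, let $d_Q$ be the $L_2(Q)$ distance. Put
$$N(\epsilon):=\sup_Q N(\epsilon,\mathcal F,d_Q),$$
where coverings are by open balls. A subset of $\mathcal F$ with mutual $d_Q$-distances at least $2\epsilon$ has at most $N(\epsilon)$ elements.

For each $f$, let $\{V_{nj}(f):j\le n\}$ be square integrable martingale differences with respect to $\mathcal E_{n0}\subset\dots\subset\mathcal E_{nn}$. Denote conditional expectation given $\mathcal E_{nj}$ by $\mathbb E_{n,j}$, and set
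$$S_n(f):=\sum_{j\le n}V_{nj}(f),\qquad \sigma_n^2(f,g):=\sum_{j\le n}\mathbb E_{n,j-1}[V_{nj}(f)-V_{nj}(g)]^2 .$$
The array is *admissible* if the following conditions hold for a constant $L$ and all $f,g\in\mathcal F$.

**A.1** $|V_{nj}(f)-V_{nj}(g)|\le U_{nj}\|f-g\|_\infty$ everywhere, where the $U_{nj}\geq 0$ are adapted, do not depend on $f,g$, and satisfy $\sum_j\mathbb EU_{nj}^2\le L$.

**A.2** $\mathbb E\sigma_n^2(f,g)\le L\,d_{\nu_n}(f,g)^2$, where $\nu_n$ is a probability measure not depending on $f,g$.

**A.3** $\sum_j\mathbb E_{n,j-1}[V_{nj}(f)V_{nj}(g)]$ converges in probability to a constant $\Sigma(f,g)$, and $\sum_j\mathbb E[V_{nj}(f)^2\mathbb 1\{|V_{nj}(f)|>\delta\}]\to0$ for every $\delta>0$.

We denote by $Z$ a centred Gaussian process with covariance $\Sigma$. The main case is that of an *empirical array*
$$V_{nj}(f)=n^{-1/2}\{f(X_{nj})-P_{nj}f\},$$
where $X_{nj}$ is adapted and has conditional law $P_{nj}$ given $\mathcal E_{n,j-1}$. Such an array satisfies the domination condition used in [5], namely
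$$\sigma_n^2(f,g)\le d_{\mu_n}(f,g)^2,\qquad \mu_n:=n^{-1}\sum_jP_{nj}.\tag{2.1}$$
It also satisfies A.1 with $U_{nj}=2/\sqrt n$, A.2 with $\nu_n=\mathbb E\mu_n$, and the Lindeberg condition. An empirical array is thus admissible as soon as its conditional covariances converge in probability to constants.

The weights $W_{n1},\dots,W_{nn}$ are independent of the data. With $a_j:=W_{nj}-\overline W_n$, we impose the conditions of [5].

**W.1** The weights are exchangeable.

**W.2** $\max_j|a_j|\to0$ in probability.

**W.3** $\sum_ja_j^2\to1$ in probability.

**W.4** $\sqrt n\,a_1$ converges in law to a variable $\zeta$ with mean $0$ and variance $1$.

The bootstrap process is $\widehat S_n(f):=\sqrt n\sum_ja_jV_{nj}(f)$. Let $BL_1$ be the set of $1$-Lipschitz maps from $B(\mathcal F)$ to $[-1,1]$, and let $\mathbb E_W$ integrate over the weights only. We write $\rightsquigarrow$ for weak convergence in $B(\mathcal F)$ to a tight limit, and $\widehat S_n\rightsquigarrow_WZ$ when
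$$\sup_{h\in BL_1}|\mathbb E_Wh(\widehat S_n)-\mathbb Eh(Z)|\to0\quad\text{in probability}.$$
All classes in our theorems are totally bounded for $\|\cdot\|_\infty$, by Lemma 5.3 below. By A.1 the paths then lie in a separable subspace of $B(\mathcal F)$, so no measurability problem arises.

## 3. Main Results

Let $t_0=1$ and $t_{r+1}=2^{t_r}$. For a measurable function $\phi\ge0$ on $(0,1]$, define
$$\mathcal T(\phi,\delta):=\sum_{r\ge0}\Big(\int_{[1/t_{r+1},\,1/t_r]\cap[\delta,1]}\epsilon\,\phi(\epsilon)\,d\epsilon\Big)^{1/2},$$
and put $\mathcal T(\phi):=\mathcal T(\phi,0)$ and $\mathcal T_n(\phi):=\mathcal T(\phi,2^{-n})$.

We call $\phi$ *regular* if it is bounded on $[\delta,1]$ for each $\delta>0$ and, on some interval $(0,\epsilon^*]$,
$$\phi(\epsilon)\ge1/\epsilon\qquad\text{and}\qquad\psi(\epsilon):=\epsilon^2\log_2(1/\epsilon)\,\phi(\epsilon)\ \text{ is nondecreasing}.$$
We begin with the lower bound.

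**Theorem 3.1.** *Let $\phi$ be regular with $\mathcal T(\phi)=\infty$. There are a countable class $\mathcal F$ with $N(\epsilon)=O(\phi(\epsilon))$ as $\epsilon\to0$, an admissible empirical array with $\Sigma\equiv1/4$, and a constant $c>0$ such that*
$$\mathbb P\{\|S_n\|_{\mathcal F}\ge c\,\mathcal T_n(\phi)\}\to1,$$
*while $\widehat S_n\rightsquigarrow_WZ$ for all weights satisfying W.1–W.4.*

Since $\mathcal T_n(\phi)\to\infty$, a uniform confidence band calibrated by a fixed quantile of $\|\widehat S_n\|_{\mathcal F}$ has coverage tending to zero. The matching upper bound needs no regularity.

**Theorem 3.2.** *Let the array be admissible and let the weights satisfy W.1–W.4.*

*(i) If $\mathcal T(N)<\infty$, then $S_n\rightsquigarrow Z$ and $\widehat S_n\rightsquigarrow_WZ$.*

*(ii) If $\epsilon^2N(\epsilon)\to0$ as $\epsilon\to0$, then $\|S_n\|_{\mathcal F}=O_{\mathbb P}(\mathcal T_n(N))$.*

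Together, the two theorems give the announced test.

**Corollary 3.3.** *Fix a regular $\phi$ and weights satisfying W.1–W.4. The following are equivalent.*

*(a) $\mathcal T(\phi)<\infty$.*

*(b) $S_n\rightsquigarrow Z$ for every class with $N=O(\phi)$ and every admissible empirical array.*

*(c) For every such class and array, $\sup_{h\in BL_1}|\mathbb E_Wh(\widehat S_n)-\mathbb Eh(S_n)|\to0$ in probability.*

### 3.1. Examples

**Example 3.4** (Iterated logarithms). Let $\ell_1(\epsilon)=\log(1/\epsilon)$ and $\ell_{i+1}=\log\ell_i$. For $p\ge1$, $a\ge1$ and small $\epsilon$, take the regular function
$$\phi(\epsilon)=\frac1{\epsilon^2\,\ell_1\cdots\ell_{p-1}\,\ell_p^{\,a}} .$$
If $a>1$, then $\int_0^\delta\epsilon\phi\,d\epsilon=\ell_p(\delta)^{1-a}/(a-1)$. The square roots of these numbers are summable along $\delta=1/t_r$, so the bootstrap is consistent. If $a=1$, then $\mathcal T_n(\phi)\asymp\ell_{p+1}(2^{-n})^{1/2}$, and consistency can fail. For $\phi(\epsilon)=\epsilon^{-2}/\log(1/\epsilon)$, the worst-case order of $\|S_n\|_{\mathcal F}$ is $\sqrt{\log n}$.

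**Example 3.5** (The blocks cannot be merged). The preceding example suggests the simpler condition $\int_0^1\epsilon N(\epsilon)\,d\epsilon<\infty$. Let $\log^*n:=\min\{r:t_r\ge n\}$. The sum $\mathcal T_n$ has at most $1+\log^*n$ nonzero terms. Under the simpler condition, Theorem 3.2(ii) and the Cauchy–Schwarz inequality therefore give, for admissible arrays,
$$\|S_n\|_{\mathcal F}=o_{\mathbb P}\big(\sqrt{\log^*n}\big).$$
The exponent $1/2$ cannot be lowered. For $1/2<a<1$, define $\phi$ by $\psi=r^{-2a}/t_{r-1}$ on $(1/t_{r+1},1/t_r]$, $r\ge2$, and by $\phi=1$ on $(1/4,1]$. This function is regular, and its $r$th block integral is of order $r^{-2a}$. Thus $\int_0^1\epsilon\phi\,d\epsilon<\infty$, whereas Theorem 3.1 produces an array for which $\|S_n\|_{\mathcal F}$ has order $(\log^*n)^{1-a}$.

### 3.2. Comments

The arrays of Theorem 3.1 have polynomial covering numbers, satisfy (2.1), have increments bounded by $n^{-1/2}$, and have Gaussian finite-dimensional limits with positive variances. They meet all hypotheses of the uniform CLT of [1] as quoted in [5, Theorem 2.3], so that statement needs a stronger hypothesis. In these examples the bootstrap process has, in probability, the limit predicted by [5]. It is $S_n$ that does not.

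Theorem 3.2(i) is not a consequence of the bound $\int_0^1\sqrt{\mathrm{fat}_\delta(\mathcal F)}\,d\delta$ of [4], where $\mathrm{fat}_\delta$ is the sequential fat-shattering dimension. Take $p=a=2$ in Example 3.4, and use the class built in Step 1 of Section 5.2, which does not require $\mathcal T(\phi)=\infty$. Its $k$th coordinate shatters a tree of depth $2^k$ at a scale of order $2^{-k/2}/k$. The integral of [4] then diverges, although $\mathcal T(N)<\infty$.

The form of $\mathcal T$ has a simple explanation. An adapted design can steer $S_n$ towards a large value at a given scale, but it must spend time to do so. Within one block, the scales compete for time, and their contributions add in squares. A much later block contains so many scales that it can work on all outcomes of the earlier blocks at once. Contributions of distant blocks therefore add linearly.

## 4. Concluding Remarks

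For bounded classes and regular majorants, Corollary 3.3 identifies the bounds on uniform covering numbers under which the exchangeable bootstrap is valid for all admissible empirical arrays. It is a test on the majorant, and an individual class may behave well without passing it. Our consistency statements hold in probability, and we make no almost sure claim. For general arrays, A.1 is additional to the assumptions of [5], and A.2 is an averaged form of their domination condition. Finally, the examples are triangular arrays with random $\mu_n$, as [5] allows. We do not assert that the test remains necessary for stationary sequences, or when $\mu_n$ is required to be nonrandom.

## 5. Proofs

We put $\epsilon_k:=2^{-2^k}$, so that
$$\epsilon_{t_r}=1/t_{r+2}.\tag{5.1}$$
The letter $C$ denotes a constant that may change from line to line. It is absolute in Section 5.3.

### 5.1. Two lemmas on the weights

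By W.1, we may apply an independent uniform permutation to the weights without changing their law. The first lemma is essentially due to Pauly [13]. We include the verification under our assumptions.

**Lemma 5.1.** *Under A.3 and W.1–W.4, the finite-dimensional laws of $S_n$ converge to those of $Z$. The conditional finite-dimensional laws of $\widehat S_n$ converge to the same limits in probability.*

*Proof.* Fix $f_1,\dots,f_d$, and let $Y_j=(V_{nj}(f_i))_{i\le d}$ and $y_j=Y_j-\overline Y$. The first assertion is the martingale CLT [9, Corollary 3.1]. Together with the Lindeberg condition and [9, Theorem 2.23], it gives
$$\kappa_n:=\max_j|y_j|\to0,\qquad \sum_jy_jy_j^\top\to(\Sigma(f_i,f_{i'}))_{i,i'}$$
in probability. On the other hand, for $M>0$,
$$\mathbb E\Big[\mathbb 1\Big\{\sum_ja_j^2\le2\Big\}\sum_j(a_j^2-M/n)_+\Big]\to1-\mathbb E\min(\zeta^2,M),$$
and the limit tends to $0$ as $M\to\infty$. Hence $\sum_ja_j^2\mathbb 1\{\sqrt n|a_j|\kappa_n>\delta\}\to0$ in probability for each $\delta>0$.

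Hájek's theorem [8] states the following. Suppose that centred nonrandom vectors $a,x\in\mathbb R^n$ satisfy $\sum a_i^2\to1$, $\sum x_j^2\to v$, and $\sum_{i,j}a_i^2x_j^2\mathbb 1\{\sqrt n|a_ix_j|>\delta\}\to0$ for all $\delta>0$. Then $\sqrt n\sum_ja_{\pi(j)}x_j$ is asymptotically $\mathcal N(0,v)$ for a uniform permutation $\pi$.

Apply this to each linear functional of the $y_j$, along subsequences on which the preceding limits hold almost surely. The Cramér–Wold device and integration over the weights complete the proof. □

The second lemma is a standard symmetrization by random pairing.

**Lemma 5.2.** *Let $n\ge2$, let $a\in\mathbb R^n$ satisfy $\sum_ja_j=0$, and let $y_1,\dots,y_n$ belong to a seminormed space. For independent uniform permutations $\rho,\pi$ and independent symmetric signs $\eta_l$,*
$$\mathbb E\Big\|\sum_ja_{\rho(j)}y_j\Big\|\le\mathbb E\Big\|\sum_{l\le n/2}\eta_l\,(a_{\rho(2l-1)}-a_{\rho(2l)})(y_{\pi(2l-1)}-y_{\pi(2l)})\Big\|.$$

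*Proof.* We have $\sum_{i\ne j}(a_{\rho(i)}-a_{\rho(j)})(y_i-y_j)=2n\sum_ja_{\rho(j)}y_j$. Consequently,
$$\mathbb E_\pi\sum_{l\le n/2}(a_{\rho\pi(2l-1)}-a_{\rho\pi(2l)})(y_{\pi(2l-1)}-y_{\pi(2l)})=\frac{2\lfloor n/2\rfloor}{n-1}\sum_ja_{\rho(j)}y_j .$$
The factor on the right is at least $1$. Apply Jensen's inequality, and note that $(\rho\pi,\pi)$ has the law of $(\rho,\pi)$. Interchanging $\rho(2l-1)$ and $\rho(2l)$ preserves this law and reverses the sign of the $l$th term only. The signs $\eta_l$ may therefore be inserted. □

### 5.2. Proof of Theorem 3.1

Descending a binary tree by majority votes of random signs is the device used by Ben-David, Pál, and Shalev-Shwartz [2]. The additional ingredient here is a schedule that runs many such searches at once without enlarging the covering numbers.

**Step 1: the class.** Fix $k_0$ with $\epsilon_{k_0}\le\epsilon^*$. For $k\ge k_0$, put
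$$\beta_k:=c_0\sqrt{\psi(\epsilon_{k+1})},\qquad\alpha_k:=2^{-k/2}\beta_k,$$
where $c_0>0$ is so small that $\sum_k\alpha_k\le1/2$. The sequence $\beta_k$ is positive and nonincreasing.

Let $\Theta$ be the set of sequences in $\{-1,1\}$ that are eventually equal to $1$. For a finite word $w$ of length $|w|$, define
$$\chi_w(\theta):=\theta_{|w|+1}\mathbb 1\{\theta\text{ begins with }w\}.$$
Put $\chi_\partial:=0$ for an idle symbol $\partial$. Let $\mathbb X_k$ consist of $\partial$ and the words with $2^k\le|w|<2^{k+1}$. On $\mathbb X:=\{-1,1\}\times\prod_{k\ge k_0}\mathbb X_k$, let $\mathcal F$ consist of the functions
$$f_\theta(\xi,x):=\xi\Big(\frac12+\sum_{k\ge k_0}\alpha_k\chi_{x_k}(\theta)\Big),\qquad\theta\in\Theta .$$

Given a small $\epsilon$, choose $k$ with $\epsilon_{k+2}<\epsilon\le\epsilon_{k+1}$. Suppose that $\theta^1<\dots<\theta^p$ in lexicographic order, and that the corresponding functions have mutual $d_Q$-distances at least $\epsilon$. There are at most $1/\epsilon$ words of length $2^{k+1}$. Hence at least $p-1/\epsilon$ consecutive pairs agree in their first $2^{k+1}$ places. For these pairs, the terms with index at most $k$ cancel.

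Each $\chi_w$ has total variation at most $4$ in lexicographic order. The sum of $|f_{\theta^{i+1}}-f_{\theta^i}|$ over the pairs just selected is therefore everywhere at most $4\sum_{m>k}\alpha_m\le14\alpha_{k+1}$. Squaring and integrating gives
$$(p-1/\epsilon)\epsilon^2\le196\,\alpha_{k+1}^2\le392\,c_0^2\,\frac{\psi(\epsilon)}{\log_2(1/\epsilon)} .$$
A maximal separated family is a covering. It follows that
$$N(\epsilon)\le1/\epsilon+392c_0^2\phi(\epsilon)=O(\phi(\epsilon)).$$

**Step 2: the blocks used in row $n$.** Only large $n$ matter. Let $q=\lceil\log_2n\rceil$, and fix $r_0$ with $t_{r_0}\ge k_0$. For $r\ge r_0$, put
$$\mathcal K_r:=\{k:t_r\le k<\min(t_{r+1},q)\},\qquad R_r:=\Big(\sum_{k\in\mathcal K_r}\beta_k^2\Big)^{1/2},\qquad R:=\sum_{r\ge r_0}R_r .$$
For $k>k_0$, monotonicity of $\psi$ gives
$$\int_{\epsilon_{k+1}}^{\epsilon_k}\epsilon\phi\,d\epsilon\le(\log2)^2\psi(\epsilon_k)\le\beta_{k-1}^2/c_0^2.$$
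By (5.1), the term of index $r+2$ in $\mathcal T_n(\phi)$ is at most $(R_{r-1}+R_r)/c_0$ when $r>r_0$. Thus
$$\mathcal T_n(\phi)\le C+2R/c_0,\tag{5.2}$$
and $R\to\infty$ with $n$.

Each $R_r$ is bounded in $n$. We can therefore let $s_n\to\infty$ so slowly that $\sum_{r\ge s_n}R_r\ge R/2$. Selecting a residue class modulo $4$, we obtain a set $\mathcal R_n$ of indices $r\ge s_n$, at mutual distance at least $4$, such that each $\mathcal K_r$ is nonempty and
$$\sum_{r\in\mathcal R_n}R_r\ge R/8.\tag{5.3}$$

**Step 3: the array.** Let $\xi_1,\xi_2,\dots$ be independent symmetric signs, and let $\mathcal E_{nj}=\sigma(\xi_1,\dots,\xi_j)$. We take $X_{nj}=(\xi_j,(x_{j,k})_k)$, with coordinates $x_{j,k}$ defined as follows.

Fix $r\in\mathcal R_n$. A *root* of block $r$ is a word of length $2^{t_r}$ whose letters after place $2^{t_{r-3}}$ all equal $1$. There are $M_r:=t_{r-1}$ roots. Put $e_r:=\sqrt{M_r}\,\beta_{t_r}$. For $k\in\mathcal K_r$, set
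$$p_k:=\frac{\beta_k^2}{R_r^2+e_r^2},\qquad l_k:=\lfloor np_k2^{-k}\rfloor,\qquad n_k:=2^kl_k,\qquad n_r^*:=\max_{k\in\mathcal K_r}n_k .$$

The *search* from a root $w$ maintains a current word, initially $w$. It visits the indices $k\in\mathcal K_r$ in increasing order, without pauses. At index $k$ it performs $2^k$ rounds, each lasting $l_k$ time steps. During a round, $x_{j,k}$ is the current word. At the end of the round, the sign of the sum of its $\xi_j$ is appended to that word. A zero sum, including an empty one, gives the letter $1$. The words used at index $k$ have lengths $2^k,\dots,2^{k+1}-1$, so they belong to $\mathbb X_k$.

Number the roots $0,\dots,M_r-1$, and start the $i$th search at time $in_r^*+1$. Each search occupies coordinate $k$ for $n_k\le n_r^*$ consecutive steps, so two searches never need the same coordinate at the same time. All of them finish by time
$$(M_r-1)n_r^*+\sum_{k\in\mathcal K_r}n_k\le n\,\frac{e_r^2+R_r^2}{R_r^2+e_r^2}=n .$$
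Different blocks use different coordinates, and we run them simultaneously with the same signs. Every unassigned coordinate equals $\partial$.

The coordinates $x_{j,k}$ are predictable, so $P_{nj}f_\theta=0$. Moreover,
$$|f_\theta(X_{nj})-\xi_j/2|\le\Gamma_n:=\sum_{k\ge t_{s_n}}\alpha_k\to0 .\tag{5.4}$$
The empirical array is therefore admissible, with $\Sigma\equiv1/4$.

**Step 4: the supremum.** For a root $w$ of block $r$, define
$$Y_r(w):=n^{-1/2}\sum_{k\in\mathcal K_r}\alpha_k\sum_{I}\Big|\sum_{j\in I}\xi_j\Big|,$$
where $I$ runs over the rounds of its search at index $k$. If $\theta$ begins with the final word of this search, the coordinates in $\mathcal K_r$ contribute exactly $Y_r(w)$ to $S_n(f_\theta)$. Indeed, $\chi_u(\theta)=0$ for every word $u$ extending another root of the block.

The final words of block $r$ have length at most $2^{t_{r+1}}$. After padding with $1$'s, each is a root of any block $r'\ge r+4$. We may thus follow one search in each block of $\mathcal R_n$ in turn, and finally pad to an element of $\Theta$. This shows that
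$$\|S_n\|_{\mathcal F}\ge\frac1{2\sqrt n}\sum_{j\le n}\xi_j+\sum_{r\in\mathcal R_n}\min_wY_r(w).\tag{5.5}$$

We use $\mathbb E|\xi_1+\dots+\xi_l|\ge\sqrt{l/3}$ and $\sqrt{\lfloor y\rfloor}\ge\sqrt y-1$. They give
$$\sqrt3\,\mathbb EY_r(w)\ge\frac{R_r^2}{\sqrt{R_r^2+e_r^2}}-\sum_{k\in\mathcal K_r}\beta_k\sqrt{2^k/n}\ \ge\ R_r-e_r-\sum_{k\in\mathcal K_r}\beta_k\sqrt{2^k/n}.$$
The rounds of one search are disjoint nonrandom intervals. Hence $\operatorname{Var}Y_r(w)\le\sum_{k\in\mathcal K_r}\alpha_k^2n_k/n\le\beta_{t_r}^2$, and so
$$\mathbb E\max_w|Y_r(w)-\mathbb EY_r(w)|\le e_r .$$
Since $\beta_k$ is nonincreasing and $t_r<q$,
$$e_r^2\le\frac{t_{r-1}}{t_r-t_{r-1}}R_{r-1}^2 .$$
As $s_n\to\infty$, we obtain $\sum_{r\in\mathcal R_n}e_r=o(R)$. Also $\sum_{k<q}\beta_k\sqrt{2^k/n}=O(1)$. By (5.3) and (5.5),
$$\|S_n\|_{\mathcal F}\ge\frac R{8\sqrt3}-o_{\mathbb P}(R).$$
In view of (5.2), this is the required lower bound.

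**Step 5: the bootstrap.** Put $g_\theta=f_\theta-\xi/2$. Condition on the data and on the weights before their random permutation. By Lemma 5.2 and the triangle inequality, the mean of $\sup_\theta|\sum_ja_{\rho(j)}g_\theta(X_{nj})|$ is bounded by two terms of the form
$$\mathbb E\sup_\theta\Big|\sum_l\eta_lc_lg_\theta(X'_l)\Big|.$$
Here the $X_l'$ are data points, the pairs $(c_l,X_l')$ are independent of the signs, and $\sum_lc_l^2\le2\sum_ja_j^2$.

Apply Dudley's entropy bound [17, Corollary 2.2.8] with $Q$ proportional to $\sum_lc_l^2\delta_{X'_l}$. By (5.4), each term is at most
$$C\Big(\sum_ja_j^2\Big)^{1/2}\int_0^{2\Gamma_n}\sqrt{1+\log N(\epsilon)}\,d\epsilon .$$
This tends to $0$ in probability, because $N(\epsilon)=O(\epsilon^{-2})$. Hence $\sup_{f,g}|\widehat S_n(f)-\widehat S_n(g)|\to0$ in probability. The paths of $Z$ are constant, so Lemma 5.1 for a single function gives $\widehat S_n\rightsquigarrow_WZ$. □

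### 5.3. A maximal inequality

**Lemma 5.3.** *If $N(\epsilon)<\infty$, there are at most $N(\epsilon)$ elements of $\mathcal F$ such that every $f\in\mathcal F$ is within uniform distance $3\epsilon\sqrt{N(\epsilon)}$ of one of them.*

*Proof.* We use the theorem of Kiefer and Wolfowitz [10]: for a $d$-dimensional space of real functions on a finite set, there is a probability measure $Q$ on that set with $\max h^2\le d\int h^2dQ$ for every $h$ in the space.

Let $m=N(\epsilon)+1$, and suppose that $f_1,\dots,f_m$ have mutual uniform distances greater than $2\epsilon\sqrt m$. The same holds for their restrictions to some finite set. Applying the theorem to the span of these restrictions gives mutual $d_Q$-distances greater than $2\epsilon$, which is impossible. A maximal separated family thus has at most $N(\epsilon)$ elements. Finally, $2\sqrt m\le3\sqrt{N(\epsilon)}$. □

We now drop the row index. For martingale differences $D_j$, write $[D]_j:=D_j^2+\mathbb E_{j-1}D_j^2$. The next inequality is due to Bercu and Touati [3].

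**Lemma 5.4.** *Let the $D_j$ be square integrable, and let $\lambda,u>0$. With probability at least $1-2e^{-u}$, simultaneously for all $t$,*
$$\Big|\sum_{j\le t}D_j\Big|\le\frac\lambda2\sum_{j\le t}[D]_j+\frac u\lambda .$$

*Proof.* Since $e^{x-x^2/2}\le1+x+x^2/2$, both processes $\exp(\pm\lambda\sum_{j\le t}D_j-\frac{\lambda^2}2\sum_{j\le t}[D]_j)$ are supermartingales. Apply the maximal inequality for nonnegative supermartingales. □

Assume that $\epsilon^2N(\epsilon)\to0$. Fix $s_0$ such that $N(\epsilon)\le\epsilon^{-2}$ for $\epsilon\le\epsilon_{t_{s_0}}$. Define
$$b_k:=4\Big(\int_{\epsilon_{k+1}}^{\epsilon_k}\epsilon N(\epsilon)\,d\epsilon\Big)^{1/2}+2^{-k/2},\qquad\gamma_k:=2^{-k/2}b_k,$$
$$B_r(q):=\Big(\sum_{t_r\le k<\min(t_{r+1},q)}b_k^2\Big)^{1/2}.$$
Then $\gamma_k\ge2^{-k}$ and $\gamma_k\to0$. By (5.1),
$$\sum_{r\geq 0}B_r(q)\le4\,\mathcal T(N,\epsilon_q)+3.\tag{5.6}$$
The interval $[\epsilon_{k+1},\epsilon_k]$ has mass $2^k\log2$ under $d\epsilon/\epsilon$. It therefore contains a point with $3\epsilon\sqrt{N(\epsilon)}\le\gamma_k$. For $k\ge t_{s_0}$, Lemma 5.3 gives a uniform $\gamma_k$-net $\mathcal F_k\subset\mathcal F$ with $|\mathcal F_k|\le2^{2^{k+2}}$.

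Write $\omega_S(\delta):=\sup\{|S(f)-S(g)|:\|f-g\|_\infty\le\delta\}$.

**Proposition 5.5.** *Suppose that $\epsilon^2N(\epsilon)\to0$, and let $S$ be the sum of a row of length $n$ satisfying A.1 and A.2. For $\delta>0$ and integers $s\ge s_0$, $q>t_s$,*
$$\mathbb E\,\omega_S(\delta)\le C\sqrt L\Big(2^{t_s/2}\delta+\sum_{r\ge s}B_r(q)+\sqrt n\,\gamma_q\Big).$$

Ordinary chaining in the uniform norm would give $\sum_kb_k$ in place of $\sum_rB_r(q)$. The gain comes from the fact that few subtrees can accumulate appreciable quadratic variation. This count is in the spirit of the trees with low crossing number of Chazelle and Welzl [6].

*Proof.* By scaling, take $L=1$. Put $A_j:=U_j^2+\mathbb E_{j-1}U_j^2$ and $A:=\sum_jA_j$, so that $\mathbb EA\le2$.

**Step 1: one forest for two metrics.** Let $k\ge t_s$. For each $(f',g')\in\mathcal F_k^2$, choose a point at which $|f'-g'|\ge\|f'-g'\|_\infty-\gamma_k$. Let $Q_k$ be the average of these $|\mathcal F_k|^2$ point masses. Choose a probability measure $Q$ with $Q\ge\nu_n/2$ and $Q\ge2^{-k-1}Q_k$ for all $k\ge t_s$. Approximating $f$ and $g$ in $\mathcal F_k$ gives
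$$\|f-g\|_\infty\le5\gamma_k+2^{(k+1)/2}|\mathcal F_k|\,d_Q(f,g).$$
With $i_k:=2^{k+3}$, it follows that
$$d_Q(f,g)\le2^{1-i_k}\quad\Longrightarrow\quad\|f-g\|_\infty\le6\gamma_k.\tag{5.7}$$

For $i_{t_s}\le i\le i_q$, let $G_i\subset\mathcal F$ be maximal with mutual $d_Q$-distances at least $2^{-i}$. Then $|G_i|\le4^{i+1}$. Regard these levels as disjoint, and join each element of $G_{i+1}$ to a parent in $G_i$ at distance less than $2^{-i}$. Put $H_k:=G_{i_k}$, so that $\log|H_k|\le2^{k+4}$.

For $v\in H_{k+1}$, let $v^-$ be its ancestor in $H_k$, and put $D_j^v:=V_j(v)-V_j(v^-)$. By (5.7) and A.1,
$$|D_j^v|\le6\gamma_kU_j,\qquad[D^v]_j\le36\gamma_k^2A_j.\tag{5.8}$$
Attach each $f\in\mathcal F$ to some $v_q(f)\in H_q$ at distance less than $2^{-i_q}$. Let $v_k(f)$ be the ancestor of this node in $H_k$. Again by (5.7), $\|f-v_k(f)\|_\infty\le6\gamma_k$. In particular,
$$|S(f)-S(v_q(f))|\le6\gamma_q\sqrt{nA}.\tag{5.9}$$

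**Step 2: activation times in one block.** Fix $z\ge1$ and $r\ge s$ with $t_r<q$. Put
$$K:=t_r,\qquad K':=\min(t_{r+1},q),\qquad B:=B_r(q),\qquad J:=i_{K'}=2^{K'+3}.$$
We shall use
$$B\ge2^{-K/2},\qquad\sum_{K\le k<K'}\gamma_k\le2^{(1-K)/2}B,\qquad\log J\le C2^K.\tag{5.10}$$
The last inequality is where the length of the blocks enters.

Consider the edges $e$ of the forest between levels $i_K$ and $J$. Let $D_j^e$ be the increment of $V_j$ across $e$. There are at most $4^{i+2}$ edges between $G_i$ and $G_{i+1}$. For each of them, A.2 gives $\mathbb E\sum_j[D^e]_j\le4\cdot4^{-i}$. Hence
$$\Lambda:=\sum_e\sum_j[D^e]_j\quad\text{satisfies}\quad\mathbb E\Lambda\le64J.$$

For $v\in H_k$, $K\le k\le K'$, let $\Lambda_t(v)$ be the same sum restricted to $j\le t$ and to the edges of the subtree rooted at $v$. Define the stopping time
$$\tau(v):=\min\{t\le n:\Lambda_t(v)>J^{-3}\}.$$
If there is no such $t$, set $\tau(v)=n+1$. All summands with index $n+1$ are taken to be zero. Call $v$ *activated* if $\tau(v)\le n$. We have three facts.

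* Subtrees are nested, so $\tau(v^-)\le\tau(v)$.
* The path from $v^-$ to $v$ has at most $J$ edges. By the Cauchy–Schwarz inequality,
$$\sum_{j<\tau(v^-)}[D^v]_j\le J\cdot J^{-3}=J^{-2}.\tag{5.11}$$
* Subtrees rooted at one level are disjoint. On the event $\{\Lambda\le J^{2z}\}$, whose probability is at least $1-64J^{-z}$, each $H_k$ has at most $J^{5z}$ activated nodes.

**Step 3: the increments in the block.** For $K\le k<K'$ and $v\in H_{k+1}$, we split $\sum_jD_j^v$ into four parts. Put $u_k:=2^{k+6}$.

*(a) The times $j<\tau(v^-)$.* Apply Lemma 5.4 to $D^v$ with $\lambda=J\sqrt{u_k}$ and $u=zu_k$. By (5.11), this part has modulus at most $2z\sqrt{u_k}/J$. The sum of these bounds over $k$ is at most $Cz2^{-K'/2}\le CzB$.

*(b) The time $j=\tau(v^-)$.* By (5.8), this term has modulus at most $6\gamma_k\sqrt A$. The sum over $k$ is at most $C\sqrt A\,B$.

*(c) The times $\tau(v^-)<j\le\tau(v)$.* Apply Lemma 5.4 to $D_j^v\mathbb 1\{j>\tau(v^-)\}$ with $\lambda=B/\gamma_k^2$ and $u=zu_k$. This part has modulus at most
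$$18B\sum_{\tau(v^-)<j\le\tau(v)}A_j+\frac{64z\,b_k^2}B .$$
Along any branch of the forest, these time intervals are disjoint. The sum over $k$ is therefore at most $(18A+64z)B$.

*(d) The times $j>\tau(v)$.* List the activated nodes of $H_{k+1}$ as $w_1,w_2,\dots$ in order of activation, breaking ties by a fixed order. The event $\{w_m=w,\ \tau(w)<j\}$ belongs to $\mathcal E_{j-1}$. For each $m$, the variables
$$\sum_{w\in H_{k+1}}\mathbb 1\{w_m=w,\ \tau(w)<j\}\,D_j^w$$
are thus martingale differences. They vanish if $w_m$ does not exist.

Apply Lemma 5.4 to them for every $m\le J^{5z}$, with $\lambda=\sqrt{\log J}/\gamma_k$ and $u=7z\log J$. On $\{\Lambda\le J^{2z}\}$, part (d) then has modulus at most $(18A+7z)\gamma_k\sqrt{\log J}$ for every $v$. By (5.10), the sum over $k$ is at most $C(A+z)B$.

The total probability of the exceptional events in this block is at most
$$64J^{-z}+\sum_{K\le k<K'}\big(4|H_{k+1}|e^{-zu_k}+2J^{-2z}\big)\le C2^{-Kz}.$$
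Outside them,
$$\sup_f|S(v_{K'}(f))-S(v_K(f))|\le C(A+z)B_r(q).\tag{5.12}$$

**Step 4: conclusion.** Now let $K=t_s$ and $\Delta=\delta+12\gamma_K$. If $\|f-g\|_\infty\le\delta$, then $\|v_K(f)-v_K(g)\|_\infty\le\Delta$. Apply Lemma 5.4 to each pair in $H_K$ at uniform distance at most $\Delta$, with $\lambda=\sqrt{u_K}/\Delta$ and $u=zu_K$. Except on an event of probability at most $2\exp(-z2^{K+5})$, all these increments of $S$ have modulus at most
$$(A+z)\Delta\sqrt{u_K}\le C(A+z)\big(2^{K/2}\delta+B_s(q)\big).$$
Combine this with (5.9), and with (5.12) for all blocks. With probability at least $1-C2^{-z}$,
$$\omega_S(\delta)\le C(A+z)\Big(2^{t_s/2}\delta+\sum_{r\ge s}B_r(q)+\sqrt n\,\gamma_q\Big).$$
This holds for every $z\ge1$. Integrating the tail and using $\mathbb EA\le2$ proves the proposition. □

### 5.4. Proof of Theorem 3.2

(i) We have $\int_0^1\epsilon N(\epsilon)\,d\epsilon\le\mathcal T(N)^2<\infty$. Since $N$ is monotone, $\epsilon^2N(\epsilon)\to0$. By Lemma 5.3, $\mathcal F$ is totally bounded for $\|\cdot\|_\infty$. Letting $q\to\infty$ in Proposition 5.5, with $n$ fixed, gives
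$$\sup_n\mathbb E\,\omega_{S_n}(\delta)\le C\sqrt L\,\Phi(\delta),\qquad\Phi(\delta):=\inf_{s\ge s_0}\Big(2^{t_s/2}\delta+\sum_{r\ge s}B_r(\infty)\Big).$$
By (5.6), $\Phi(\delta)\to0$ as $\delta\to0$. Lemma 5.1 and the equicontinuity criterion [17, Section 1.5] yield $S_n\rightsquigarrow Z$, where $Z$ has uniformly continuous paths for $\|\cdot\|_\infty$.

For the bootstrap, fix centred weights with $\sum_ja_j^2\le2$. Apply Lemma 5.2 with the seminorm $y\mapsto\omega_y(\delta)$, and integrate over the data. The summands on the right are
$$V'_l(f):=\sqrt n\,\eta_l\,(a_{\rho(2l-1)}-a_{\rho(2l)})\big(V_{n,\pi(2l-1)}(f)-V_{n,\pi(2l)}(f)\big).$$
They are martingale differences for the filtration that reveals the data and both permutations at time $0$, and then the signs one at a time. By independence,
$$\mathbb E\sum_l[V'_l(f)-V'_l(g)]^2\le n\cdot\frac n2\cdot\frac8n\cdot\frac4n\,\mathbb E\sigma_n^2(f,g)=16\,\mathbb E\sigma_n^2(f,g).$$
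The same calculation applies to $U'_l:=\sqrt n\,|a_{\rho(2l-1)}-a_{\rho(2l)}|(U_{n,\pi(2l-1)}+U_{n,\pi(2l)})$. Thus A.1 and A.2 hold with constant $16L$, and Proposition 5.5 gives
$$\mathbb E\Big[\omega_{\widehat S_n}(\delta)\,\mathbb 1\Big\{\sum_ja_j^2\le2\Big\}\Big]\le C\sqrt L\,\Phi(\delta).\tag{5.13}$$

Let $\Pi$ map each $f$ to a nearest point of a finite uniform $\delta$-net. For $h\in BL_1$,
$$|\mathbb E_Wh(\widehat S_n)-\mathbb Eh(Z)|\le\mathbb E_W[2\wedge\omega_{\widehat S_n}(\delta)]+|\mathbb E_Wh(\widehat S_n\circ\Pi)-\mathbb Eh(Z\circ\Pi)|+\mathbb E[2\wedge\omega_Z(\delta)].$$
By Lemma 5.1, the middle term tends to $0$ in probability, uniformly in $h$. Let $n\to\infty$ and then $\delta\to0$. The first term vanishes in mean by (5.13) and W.3, and the last by the uniform continuity of $Z$. Hence $\widehat S_n\rightsquigarrow_WZ$.

(ii) For large $n$, apply Proposition 5.5 with $\delta=2$, $s=s_0$ and $q=\lfloor\log_2n\rfloor-1$. Then $\epsilon_{q+1}\ge2^{-n}$ and
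$$\sqrt n\,\gamma_q\le2b_q\le2\sum_rB_r(q+1).$$
Since $\mathcal T_n(N)$ is bounded away from zero, (5.6) gives $\mathbb E\,\omega_{S_n}(2)=O(\mathcal T_n(N))$. Finally, for any fixed $f_0\in\mathcal F$, we have $\|S_n\|_{\mathcal F}\le|S_n(f_0)|+\omega_{S_n}(2)$, and $S_n(f_0)=O_{\mathbb P}(1)$ by Lemma 5.1. □

## References

1. Bae, J., Jun, D., and Levental, S.: The uniform CLT for martingale difference arrays under the uniformly integrable entropy. *Bull. Korean Math. Soc.*, **47** (2010), 39–51.
2. Ben-David, S., Pál, D., and Shalev-Shwartz, S.: Agnostic online learning. In *Proceedings of the 22nd Conference on Learning Theory*, 2009.
3. Bercu, B. and Touati, A.: Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.*, **18** (2008), 1848–1869.
4. Block, A., Dagan, Y., and Rakhlin, A.: Majorizing measures, sequential complexities, and online learning. arXiv:2102.01729, 2021.
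5. Bouzebda, S. and Limnios, N.: Exchangeably weighted bootstraps of martingale difference arrays under the uniformly integrable entropy. *J. Stoch. Anal.*, **1** (2020) (3), Article 6.
6. Chazelle, B. and Welzl, E.: Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.*, **4** (1989), 467–489.
7. Giné, E. and Zinn, J.: Bootstrapping general empirical measures. *Ann. Probab.*, **18** (1990), 851–869.
8. Hájek, J.: Some extensions of the Wald–Wolfowitz–Noether theorem. *Ann. Math. Statist.*, **32** (1961), 506–523.
9. Hall, P. and Heyde, C. C.: *Martingale limit theory and its application*. Academic Press, New York, 1980.
10. Kiefer, J. and Wolfowitz, J.: The equivalence of two extremum problems. *Canad. J. Math.*, **12** (1960), 363–366.
11. Levental, S.: A uniform CLT for uniformly bounded families of martingale differences. *J. Theoret. Probab.*, **2** (1989), 271–287.
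12. Nishiyama, Y.: Weak convergence of some classes of martingales with jumps. *Ann. Probab.*, **28** (2000), 685–712.
13. Pauly, M.: Weighted resampling of martingale difference arrays with applications. *Electron. J. Stat.*, **5** (2011), 41–52.
14. Præstgaard, J. and Wellner, J. A.: Exchangeably weighted bootstraps of the general empirical process. *Ann. Probab.*, **21** (1993), 2053–2086.
15. Rakhlin, A., Sridharan, K., and Tewari, A.: Sequential complexities and uniform martingale laws of large numbers. *Probab. Theory Related Fields*, **161** (2015), 111–153.
16. Shao, S. and Tao, D.: A sharp dynamic Haussler lemma. arXiv:2610.29898, 2026.
17. van der Vaart, A. W. and Wellner, J. A.: *Weak convergence and empirical processes*. Springer-Verlag, New York, 1996.
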